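# A nearly optimal gap between linear and non-linear index coding with shared requests

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the index coding problem of Birk and Kol, a sender encodes $n$ messages into one broadcast. Each receiver must recover the message it requested from this broadcast and the messages it already holds. Lubetzky and Stav showed that non-linear codes can be shorter than binary linear codes by a factor of $n/\exp(O(\sqrt{\log n\log\log n}))$, and asked whether this factor can be raised to $n/\mathrm{polylog}(n)$.

We show that it can in the general model, where several receivers may request the same message. We construct instances with $n$ messages and quasi-polynomially many receivers which have a non-linear code of $O(\log^3 n)$ bits, while every linear code, over any field and with any block length, has rate $\Omega(n/\log n)$. Against scalar binary linear codes, $n^2$ receivers suffice. In a variant of the construction, all linear codes need rate $(1-o(1))n$, and a non-linear code needs only $(\log n)^{O(\log^* n)}$ bits. The case of one receiver per message, for which the question was asked, remains open.

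The proof uses no Ramsey graphs. It rests on a rank inequality, derived from a Fourier transform and Slepian's inequality, which compares parity patterns in one characteristic with random erasures in any other.

## 1 Introduction

A server broadcasting to many clients can exploit what they have cached, since a sum of messages is useful to every client who lacks exactly one of its terms. Birk and Kol [5] initiated the study of the savings obtainable in this way. We work with the general form of their problem, in which a message may be requested more than once. This is Problem 4 ("shared requests") of Lubetzky and Stav [13], and it is the model used in [2, 7].

**Definition 1** (**index code**). *An* instance *$\mathcal P$ with $n$ messages is a finite list of receivers. A* receiver *is a pair $(j,N)$ with $j\in[n]$ and $N\subseteq[n]\setminus\{j\}$; it requests $x_j$ and knows $x|_N$. An* index code *over an alphabet $\Sigma$ is a map $E$ on $\Sigma^n$ such that, for every receiver $(j,N)$, the values $E(x)$ and $x|_N$ determine $x_j$. We write $\ell(\mathcal P)$ for the least $\ell$ admitting an index code $E:\{0,1\}^n\to\{0,1\}^\ell$.*

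**Definition 2** (**linear rate**). *A* linear index code *over a field $\mathbb F$ is an index code which is a linear map $E:(\mathbb F^t)^n\to\mathbb F^r$. Its* block length *is $t$ and its* rate *is $r/t$. The infimum of these rates is $\lambda_{\mathbb F}(\mathcal P)$. The least rate of a* scalar *code, meaning one with $t=1$, is $\mathrm{minrk}_{\mathbb F}(\mathcal P)$, abbreviated to $\mathrm{minrk}_p(\mathcal P)$ when $\mathbb F=GF(p)$.*

Sending every message gives $\lambda_{\mathbb F}\le \mathrm{minrk}_{\mathbb F}\le n$. A code for single bits can be repeated, so the rate $\ell(\mathcal P)$ is achievable for every block length.

**Example:** Suppose the sender regards its $n$ bits as elements of $GF(3)$ and broadcasts $k$ linear forms in them. Everyone can then compute all $3^k$ combinations of these forms. A combination with support $A$ satisfies the receiver $(j,A\setminus\{j\})$ for each $j\in A$. Thus $2k$ bits satisfy up to $n3^k$ receivers. We will ask how many symbols a linear code over another field needs for the same receivers.

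When each message has exactly one receiver, the instance is described by a directed graph $G$. Bar-Yossef, Birk, Jayram and Kol [4] conjectured that $\ell(G)=\mathrm{minrk}_2(G)$ always holds. Lubetzky and Stav [13] refuted this with graphs satisfying

$$\frac{\mathrm{minrk}_2(G)}{\ell(G)}\ \ge\ \frac{n}{\exp\big(O(\sqrt{\log n\log\log n})\big)} . \tag{1}$$

They also obtained a ratio of $n^{1/2-o(1)}$ against scalar codes over all fields at once. For arbitrary block lengths, Blasiak, Kleinberg and Lubetzky [7] proved a polynomial gap against all fields. Their instances have shared requests and come from the Fano and non-Fano matroids, as does the network of Dougherty, Freiling and Zeger [8]. The graphs of [13] were later shown to separate characteristics for arbitrary block lengths as well [6, 16].

The ratio in (1) cannot exceed $n$, and Lubetzky and Stav asked whether it can be $\widetilde\Theta(n)$. To our knowledge, (1) has remained the largest known ratio, with or without shared requests.

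### 1.1 Definitions, notations and background

The proof of (1) extends the Ramsey constructions of Frankl and Wilson [9] and Alon [1]. It finds a matrix of low rank for $G$ in one characteristic and a matrix of low rank for $\overline G$ in another. For the characteristics 2 and 3, such a pair yields a matching vector family modulo 6 whose dimension is polynomial in the two ranks. Any substantial progress by this method would therefore improve Grolmusz's construction [10] of these families, which is a long-standing problem.

We study the row space of a linear code directly. Throughout, $W$ denotes a subspace of a direct sum $V_1\oplus\cdots\oplus V_n$ of finite-dimensional spaces over a field $\mathbb F$, and $\pi_j$ is the projection onto $V_j$. For $A\subseteq[n]$, put

$$W[A]=\{f\in W:\ \pi_j(f)=0\text{ for all }j\notin A\},\qquad \|W\|=\sum_{j=1}^n\dim\pi_j(W).$$

Note that $\dim W\le\|W\|\le n\dim W$. If $W$ is viewed as an erasure code, then $\dim W[A]$ is the amount of information lost when the coordinates in $A$ are erased. We use two further terms.

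- $W$ *serves* $A$ if $\pi_j(W[A])=\pi_j(W)$ for every $j\in A$.
- $W$ is *$L$-spread* if $\|Z\|\ge L\dim Z$ for every subspace $Z\subseteq W$.

Logarithms are natural unless a base is shown, and $\log^* n$ is the number of logarithms needed to bring $n$ down to at most 1.

### 1.2 New results

Our main theorem shows that, with shared requests, the largest gap between linear and non-linear index coding is $\widetilde\Theta(n)$. One instance defeats all fields and all block lengths.

**Theorem 1.1.** *For every sufficiently large $n$ there is an instance $\mathcal P$ with $n$ messages and $2^{O(\log^3 n)}$ receivers such that:*

1. *$\lambda_{\mathbb F}(\mathcal P)\ge n/(30\log n)$ for every field $\mathbb F$.*
2. *$\ell(\mathcal P)=O(\log^3 n)$.*

Either side of this separation can be made optimal at a small cost to the other. In the next theorem, linear coding gains asymptotically nothing over sending all the messages.

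**Theorem 1.2.** *For every sufficiently large $n$ there is an instance $\mathcal P$ with $n$ messages and $2^{O(\log^4 n)}$ receivers such that:*

1. *$\lambda_{\mathbb F}(\mathcal P)\ge(1-o(1))n$, uniformly over all fields $\mathbb F$.*
2. *$\ell(\mathcal P)\le(\log n)^{O(\log^* n)}$.*

**Theorem 1.3.** *For every $0<\varepsilon<1$ and every sufficiently large $n$ there is an instance $\mathcal P$ with $n$ messages and $n^{O(1/\varepsilon^2)}$ receivers such that:*

1. *$\lambda_{\mathbb F}(\mathcal P)\ge n^{1-\varepsilon}$ for every field $\mathbb F$.*
2. *$\ell(\mathcal P)=O(\varepsilon^{-2}\log n)$.*

For fixed $\varepsilon$, the order $\log n$ in Theorem 1.3 is best possible (Observation 3.2). For the parameter $\mathrm{minrk}_2$ considered in [13], far fewer receivers are needed than in Theorem 1.1.

**Proposition 1.4.** *For every sufficiently large $n$ there is an instance $\mathcal P$ with $n$ messages, each requested by $n$ receivers, such that $\mathrm{minrk}_2(\mathcal P)\ge n/(101\log n)$ and $\ell(\mathcal P)=O(\log^3 n)$.*

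The lower bounds of Theorems 1.1–1.3 also hold for codes which are homomorphisms of finite abelian groups, and in particular for codes that split each message among several fields (Claim 4.1). All our instances have shared requests, so we do not improve (1) for graphs.

### 1.3 Techniques

The instances are as in the example above, with linear forms taken modulo 2 and modulo 3. The coefficients come from a family of nearly disjoint sets. A linear code for such an instance must serve the support $A$ of every combination of the forms. We reduce to the case of a spread subspace $W$, and show that $W[A]$ is then too small on average, whenever the modulus $p$ differs from the characteristic. There are three steps.

First, a Fourier transform identifies the sum of $\dim W[A]$ over all combinations with the dimension of a Tanner-type code [18] on the group $GF(p)^k$. Any ordering of the group bounds this dimension from above, much as in the linear algebra method for bootstrap percolation [3]. This is the only step that uses the characteristic.

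Second, we order the group by a random Gaussian height function. The erasure patterns in the resulting bound are defined by weakly correlated Gaussian variables. The function $A\mapsto\dim W[A]$ is supermodular, so Slepian's inequality [17] lets us replace these patterns by conditionally independent erasures. Supermodularity is also used to compare erasure distributions in [15].

Third, independent erasures lose very little of a spread subspace. This step is in the spirit of Karger's sampling theorem for matroids [12].

### 1.4 Organization

Section 2 gives the construction and proves Theorem 1.1. Theorems 1.2 and 1.3 are proved in Section 3. Section 4 reduces the number of receivers and treats codes over groups. Section 5 lists some consequences and open problems.

## 2 Linear index codes in the wrong characteristic

### 2.1 Proof of Theorem 1.1

Let $n\ge2$ and $0<\gamma\le\frac12$. We use a design in the sense of Nisan and Wigderson [14]: sets $S_1,\ldots,S_n\subseteq[k]$ of a common size $w\ge1$, with

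$$|S_i\cap S_j|\le\gamma w\quad(i\ne j),\qquad k=O(\gamma^{-2}\log n). \tag{2}$$

To obtain one, put $w=\lceil\gamma^{-1}\log_2 n\rceil$, $b=\lceil 2e/\gamma\rceil$ and $m=\lceil\gamma w\rceil$. A random word in $[b]^w$ agrees with a given word in at least $m$ positions with probability at most

$$\binom wm b^{-m}\le\Big(\frac{ew}{mb}\Big)^m\le2^{-m}\le\frac1n .$$

We can therefore greedily choose $n$ words, any two of which agree in fewer than $m$ positions. Their graphs, as subsets of $[w]\times[b]$, satisfy (2).

For a prime $p$, let $a_j\in GF(p)^k$ be the indicator vector of $S_j$, and define

$$A_\xi=\{j\in[n]:\ \xi\cdot a_j\ne0\}\qquad\text{for }\xi\in GF(p)^k .$$

For uniformly random $\xi$, each $j$ lies in $A_\xi$ with probability $1-1/p$. A *$d$-fold set modulo $p$* is an intersection $A_{\xi_1}\cap\cdots\cap A_{\xi_d}$, where the $\xi_i\in GF(p)^k$ need not be distinct.

The instance $\mathcal P(n,\gamma,d)$ has a receiver $(j,A\setminus\{j\})$ for every $d$-fold set $A$ modulo 2 or modulo 3, and every $j\in A$. It has at most $2n3^{kd}$ receivers. Theorem 1.1 uses only $d=1$.

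The non-linear code follows the idea of [13] of reading bits in another characteristic. It is given in Subsection 2.2.

**Proposition 2.1.** $\ell(\mathcal P(n,\gamma,d))\le3k^d$.

The main ingredient is the following erasure bound, proved in Subsection 2.3.

**Proposition 2.2.** *Let $p$ be a prime and $L\ge1$, and let $W$ be an $L$-spread subspace over a field whose characteristic is not $p$. Put $\kappa=p^{-2}n^{-16\gamma}$. For uniformly random $\xi\in GF(p)^k$,*

$$\mathbb E\,\dim W[A_\xi]\ \le\ \Big(1-\frac1p\Big)\Big(e^{-\kappa(L-1)}+\frac{2^p}{n^2}\Big)\dim W .$$

To apply it we need a spread subspace. The next claim supplies one, by the usual argument for passing to a semistable quotient.

**Claim 2.3.** *For every $W\ne0$ there is a subspace $W'\ne0$, of a possibly different direct sum over the same field, which serves every set that $W$ serves, and is $L$-spread for*
$$L=\frac{\|W'\|}{\dim W'}\ \ge\ \frac{\|W\|}{\dim W}.$$

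*Proof.* We use induction on $\dim W$. Put $M=\|W\|/\dim W$. If $W$ is $M$-spread, take $W'=W$. Otherwise some subspace $Z\subseteq W$ has $\|Z\|<M\dim Z$, and in particular $Z\neq0$. Let $U$ be the image of $W$ in $\bigoplus_j V_j/\pi_j(Z)$. Since $Z$ maps to zero, $\dim U\le\dim W-\dim Z$, and

$$\|U\|=\|W\|-\|Z\|>M(\dim W-\dim Z)\ge M\dim U .$$

Thus $U$ is non-zero, has smaller dimension than $W$, and has a larger ratio. The image of $W[A]$ lies in $U[A]$, so $U$ serves every set that $W$ serves. Now apply the induction hypothesis to $U$. ∎

Let $E:(\mathbb F^t)^n\to\mathbb F^r$ be a linear index code, and let $W\subseteq(\mathbb F^t)^n$ be its row space. Suppose that $(j,A\setminus\{j\})$ is a receiver. Every $x\in\ker E$ which vanishes on $A\setminus\{j\}$ has $x_j=0$, since this receiver cannot distinguish $x$ from $0$. Hence each coordinate of $x_j$ is a linear combination of the entries of $E(x)$ and the coordinates of $x|_{A\setminus\{j\}}$. Equivalently,

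$$\pi_j(W[A])=\mathbb F^t. \tag{3}$$

Now let the instance be $\mathcal P(n,\gamma,1)$, with $n\ge16$, and choose $p\in\{2,3\}$ different from the characteristic of $\mathbb F$. By (3), $W$ serves every $A_\xi$ with $\xi\in GF(p)^k$, and $\|W\|=nt$. Claim 2.3 gives an $L$-spread subspace $W'$ serving all these sets, where $L=\|W'\|/\dim W'\ge nt/r$. Therefore

$$\mathbb E\,\|W'[A_\xi]\|=\mathbb E\sum_{j\in A_\xi}\dim\pi_j(W')=\Big(1-\frac1p\Big)L\dim W' . \tag{4}$$

Since $\dim W'[A_\xi]\ge\|W'[A_\xi]\|/n$, Proposition 2.2 yields

$$\frac Ln\le e^{-\kappa(L-1)}+\frac8{n^2}.$$

As $L\ge1$ and $n\ge16$, this forces $e^{-\kappa(L-1)}\ge1/(2n)$. Using $\kappa\ge n^{-16\gamma}/9$ and $r/t\ge n/L$, we conclude that for every field,

$$\lambda_{\mathbb F}(\mathcal P(n,\gamma,1))\ \ge\ \frac{n}{1+9n^{16\gamma}\log(2n)} . \tag{5}$$

Take $\gamma=1/(16\log n)$. Then $9n^{16\gamma}=9e<25$, so the right side of (5) is at least $n/(30\log n)$ for large $n$. By (2) we have $k=O(\log^3n)$, and Proposition 2.1 completes the proof. ∎

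### 2.2 Proof of Proposition 2.1

For each $I=(i_1,\ldots,i_d)\in[k]^d$, the sender spends three bits on

$$y_I=\sum_{j:\ i_1,\ldots,i_d\in S_j}x_j \pmod 6 .$$

Let $A=A_{\xi_1}\cap\cdots\cap A_{\xi_d}$ be a $d$-fold set modulo $p\in\{2,3\}$. From the broadcast one can compute, in $GF(p)$,

$$\sum_{I}(\xi_1)_{i_1}\cdots(\xi_d)_{i_d}\,y_I=\sum_{j=1}^n(\xi_1\cdot a_j)\cdots(\xi_d\cdot a_j)\,x_j .$$

The coefficient of $x_j$ on the right is non-zero exactly when $j\in A$. The receiver $(j,A\setminus\{j\})$ subtracts the terms it knows and obtains $x_j$ modulo $p$. This determines the bit $x_j$. ∎

**Remark 2.4:** Fix any prime $p$, and use only the receivers that come from the sets $A_\xi$ modulo $p$. The same arguments give $\mathrm{minrk}_p=O(\log^3n)$, while $\lambda_{\mathbb F}=\Omega(n/\log n)$ for every field of any other characteristic. The implied constant in the lower bound depends only on $p$.

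### 2.3 Proof of Proposition 2.2

Write $h(A)=\dim W[A]$ and $\Gamma=GF(p)^k$. For $g\in\Gamma$ and $j\in[n]$, the *$j$-line* through $g$ is the $p$-element set $\{g+ca_j:c\in GF(p)\}$. Given a linear ordering of $\Gamma$, let

$$B_g=\{j\in[n]:\ g\text{ is not the last point of its }j\text{-line}\}.$$

**Claim 2.5.** *If the characteristic of $\mathbb F$ is not $p$, then every ordering of $\Gamma$ satisfies*

$$\sum_{\xi\in\Gamma}h(A_\xi)\ \le\ \sum_{g\in\Gamma}h(B_g).$$

*Proof.* Extending the field does not change $h$, so we may assume that $\mathbb F$ contains a primitive $p$-th root of unity $\omega$. Let $T$ be the space of all functions $u:\Gamma\to W$ such that

$$\sum_{c\in GF(p)}\pi_j\big(u(g+ca_j)\big)=0\qquad\text{for all }g\in\Gamma,\ j\in[n]. \tag{6}$$

Every function $u:\Gamma\to W$ has a unique expansion $u(g)=\sum_\xi\omega^{\xi\cdot g}f_\xi$ with $f_\xi\in W$. The left side of (6) equals

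$$p\sum_{\xi:\ \xi\cdot a_j=0}\omega^{\xi\cdot g}\,\pi_j(f_\xi).$$

Since $p\neq0$ in $\mathbb F$ and distinct characters are linearly independent, (6) holds if and only if $f_\xi\in W[A_\xi]$ for every $\xi$. Hence $\dim T=\sum_\xi h(A_\xi)$.

Next, let $T_g$ consist of those $u\in T$ which vanish at all points preceding $g$. If $u\in T_g$ and $j\notin B_g$, then $u$ vanishes at all other points of the $j$-line through $g$, so (6) gives $\pi_j(u(g))=0$. Thus evaluation at $g$ maps $T_g$ into $W[B_g]$. Its kernel is $T_{g'}$, where $g'$ is the next point, and is zero if $g$ is the last point. Summing over $g$ gives $\dim T\le\sum_gh(B_g)$. ∎

We now choose an ordering for which the sets $B_g$ can be compared with random sets. For $s\in[0,1]$, let $R_s\subseteq[n]$ contain each element independently with probability $s$, and put

$$\psi(s)=\mathbb E\,h(R_s).$$

Index the coordinates of $\mathbb R^p$ by $GF(p)$, and let $Q=\{z\in\mathbb R^p:z_0>z_c\text{ for all }c\ne0\}$. This cone has standard Gaussian measure $1/p$. Let $Y,Y_1,\ldots,Y_n$ be independent standard Gaussian vectors in $\mathbb R^p$, and define

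$$X'_j=\sqrt\gamma\,Y+\sqrt{1-\gamma}\,Y_j,\qquad \sigma=\Pr[X'_1\notin Q\mid Y].$$

Then $\mathbb E\,\sigma=1-1/p$. Conditioned on $Y$, the set $\{j:X_j'\notin Q\}$ is distributed as $R_\sigma$.

We use Slepian's inequality in the following standard form [11, 17].

**Slepian's inequality.** *Let $X,X'$ be centered Gaussian vectors with covariance matrices $K,K'$. Let $\Phi$ be a bounded smooth function with bounded first and second derivatives. If $(K'_{\alpha\beta}-K_{\alpha\beta})\,\partial_\alpha\partial_\beta\Phi\ge0$ everywhere, for all pairs of coordinates $\alpha,\beta$, then $\mathbb E\,\Phi(X)\le\mathbb E\,\Phi(X')$.*

**Claim 2.6.** *There is a random ordering of $\Gamma$ such that $\mathbb E\,h(B_g)\le\mathbb E\,\psi(\sigma)$ for every $g\in\Gamma$.*

*Proof.* Let $\zeta_{i,c}$, for $i\in[k]$ and $c\in GF(p)$, be independent standard Gaussian variables. Order $\Gamma$ by increasing value of the height

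$$H(g)=\frac1{\sqrt w}\sum_{i=1}^k\zeta_{i,g_i}.$$

The heights are almost surely distinct. Fix $g$, and define $X_j\in\mathbb R^p$ by

$$X_{j,c}=\frac1{\sqrt w}\sum_{i\in S_j}\zeta_{i,\,g_i+c}.$$

Then $H(g+ca_j)-H(g)=X_{j,c}-X_{j,0}$, and hence $B_g=\{j:X_j\notin Q\}$.

In both $X=(X_{j,c})$ and $X'=(X'_{j,c})$, all variances equal 1, and coordinates with different values of $c$ are uncorrelated. The remaining covariances are those with $j\ne j'$ and the same $c$. By (2) they satisfy

$$\mathbb E\,X_{j,c}X_{j',c}=\frac{|S_j\cap S_{j'}|}{w}\ \le\ \gamma=\mathbb E\,X'_{j,c}X'_{j',c}. \tag{7}$$

Since $W[A]+W[B]\subseteq W[A\cup B]$ and $W[A]\cap W[B]=W[A\cap B]$, we have

$$h(A\cup B)+h(A\cap B)\ge h(A)+h(B).$$

Let $\tilde h:[0,1]^n\to\mathbb R$ be the multilinear extension of $h$. For $j\ne j'$, the derivative $\partial_j\partial_{j'}\tilde h$ is an average of terms $h(A\cup\{j,j'\})-h(A\cup\{j\})-h(A\cup\{j'\})+h(A)$. It is therefore non-negative.

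For $\eta>0$, define

$$\varphi(z)=1-\prod_{c\ne0}\frac1{1+e^{(z_c-z_0)/\eta}},\qquad \Phi(x_1,\ldots,x_n)=\tilde h\big(\varphi(x_1),\ldots,\varphi(x_n)\big),$$

where $z,x_1,\ldots,x_n\in\mathbb R^p$. The function $\varphi$ is decreasing in $z_0$ and increasing in each other coordinate, so each $\partial_c\varphi$ has a constant sign. Consequently, for $j\ne j'$,

$$\partial_{j,c}\,\partial_{j',c}\Phi=(\partial_j\partial_{j'}\tilde h)\cdot\partial_c\varphi(x_j)\cdot\partial_c\varphi(x_{j'})\ \ge\ 0 .$$

Together with (7), Slepian's inequality gives $\mathbb E\,\Phi(X)\le\mathbb E\,\Phi(X')$. As $\eta\to0$, the function $\varphi$ tends to the indicator of the complement of $Q$ at every point with distinct coordinates. By bounded convergence,

$$\mathbb E\,h(B_g)\le\mathbb E\,h(\{j:X'_j\notin Q\})=\mathbb E\,\psi(\sigma).\qquad∎$$

Claims 2.5 and 2.6 combine into the following inequality, which holds for every $W$ in characteristic other than $p$:

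$$\mathbb E\,h(A_\xi)\ \le\ \mathbb E\,\psi(\sigma). \tag{8}$$

It remains to estimate the right side when $W$ is spread.

**Claim 2.7.** *If $W$ is $L$-spread, then $\psi(s)\le s^L\dim W$ for all $0<s\le1$.*

*Proof.* Differentiating $\psi(s)=\tilde h(s,\ldots,s)$ gives

$$s\,\psi'(s)=\mathbb E\sum_{j\in R_s}\big(h(R_s)-h(R_s\setminus\{j\})\big).$$

The term of $j$ equals $\dim\pi_j(W[R_s])$, so $s\,\psi'(s)=\mathbb E\,\|W[R_s]\|\ge L\psi(s)$. Thus $\psi(s)/s^L$ is non-decreasing on $(0,1]$, and its value at 1 is $\dim W$. ∎

Finally, we show that $\sigma$ is rarely close to 1. Condition on $Y$, and put $v=\sqrt{\gamma/(1-\gamma)}\,Y$. As $Q$ is a cone, $1-\sigma=\Pr[Y_1+v\in Q]$. A change of variables and the Cauchy–Schwarz inequality give

$$\frac1p=\Pr[Y_1\in Q]=\mathbb E\Big[\mathbf 1_Q(Y_1+v)\,e^{-v\cdot Y_1-|v|^2/2}\Big]\le\sqrt{1-\sigma}\;e^{|v|^2/2}.$$

Since $\gamma\le\frac12$, it follows that $1-\sigma\ge p^{-2}e^{-2\gamma|Y|^2}$. Moreover $\mathbb E\,e^{|Y|^2/4}=2^{p/2}$, so by Markov's inequality

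$$\Pr[\sigma>1-\kappa]\le\Pr\big[|Y|^2>8\log n\big]\le2^{p/2}n^{-2}.$$

Therefore

$$\mathbb E\,\sigma^L\le(1-\kappa)^{L-1}\,\mathbb E\,\sigma+\frac{2^{p/2}}{n^2}\le\Big(1-\frac1p\Big)\Big(e^{-\kappa(L-1)}+\frac{2^p}{n^2}\Big).$$

By (8) and Claim 2.7, $\mathbb E\,h(A_\xi)\le\mathbb E\,\sigma^L\cdot\dim W$. This proves Proposition 2.2. ∎

## 3 The two ends of the trade-off

### 3.1 Proof of Theorem 1.2

The proof of Theorem 1.1 used only the trivial bound $\dim W[A_\xi]\ge\|W[A_\xi]\|/n$. When $d>1$, the space $W[A_\xi]$ itself serves many sets, so the argument can be iterated.

Let $\gamma=1/(16\log n)$. Fix a field $\mathbb F$ and a prime $p\in\{2,3\}$ different from its characteristic. Then $\kappa>1/25$ in Proposition 2.2. Let $L_d$ be the supremum of $\|W\|/\dim W$ over all non-zero $W$ over $\mathbb F$ which serve every $d$-fold set modulo $p$. For $d=0$ we impose no condition on $W$. We have $1\le L_d\le n$, and by (3),

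$$\lambda_{\mathbb F}(\mathcal P(n,\gamma,d))\ge n/L_d\qquad(d\ge1). \tag{9}$$

**Claim 3.1.** *For every $d\ge1$,*
$$L_d\le L_{d-1}\,e^{-(L_d-1)/25}+\frac8n .$$

*Proof.* By Claim 2.3, the supremum defining $L_d$ may be restricted to subspaces $W$ which are $L$-spread for $L=\|W\|/\dim W$. Fix such a $W$.

For every $\xi$, the space $W[A_\xi]$ serves each $(d-1)$-fold set $A$. Indeed, if $j\in A\cap A_\xi$, then $\pi_j(W[A_\xi\cap A])=\pi_j(W)$, because $A_\xi\cap A$ is a $d$-fold set. If $j\in A\setminus A_\xi$, then $\pi_j(W[A_\xi])=0$. Hence

$$\dim W[A_\xi]\ge\|W[A_\xi]\|/L_{d-1}.$$

The set $A_\xi$ is itself a $d$-fold set, so (4) holds for $W$. Proposition 2.2 now gives

$$\frac{L}{L_{d-1}}\le e^{-(L-1)/25}+\frac8{n^2}.$$

Multiply by $L_{d-1}\le n$, and let $L$ tend to $L_d$. ∎

Fix $\varepsilon>0$, let $n\ge400/\varepsilon$, and write $\delta_i=L_i-1$. If $i\geq1$ and $\delta_i\ge\varepsilon$, then $8/n\le\delta_i/50\le\frac12(e^{\delta_i/25}-1)$. Claim 3.1 gives

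$$1+\delta_{i-1}\ \ge\ \Big(1+\delta_i-\frac8n\Big)e^{\delta_i/25}\ \ge\ e^{\delta_i/25}+\delta_i-\frac8n,$$

and consequently

$$\delta_{i-1}\ge\tau(\delta_i),\qquad\text{where }\ \tau(z)=z+\tfrac12\big(e^{z/25}-1\big).$$

The function $\tau$ is increasing, and $\tau(z)\ge\frac{51}{50}z$ for $z\ge0$. Also $\tau(\tau(z))\ge e^z$ once $z$ exceeds an absolute constant. Starting from $\varepsilon$, its iterates therefore reach $n$ within $2\log^*n+O_\varepsilon(1)$ steps.

Take $d=3\log^*n$. If $\delta_d\ge\varepsilon$ and $n$ is large in terms of $\varepsilon$, we obtain $\delta_0\ge n$, contradicting $L_0\le n$. Hence $L_d=1+o(1)$, uniformly in $\mathbb F$, and (9) gives the lower bound. Since $k=O(\log^3n)$, the instance has $2^{O(\log^4n)}$ receivers, and Proposition 2.1 gives $\ell\le3k^d=(\log n)^{O(\log^*n)}$. ∎

### 3.2 Proof of Theorem 1.3

Take $\mathcal P=\mathcal P(n,\varepsilon/17,1)$. For large $n$, the right side of (5) is at least $n^{1-\varepsilon}$. By (2), $k=O(\varepsilon^{-2}\log n)$. So $\mathcal P$ has $n^{O(1/\varepsilon^2)}$ receivers, and $\ell(\mathcal P)\le3k$. ∎

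The next simple observation shows that any instance satisfying the first part of Theorem 1.3 has $\ell\ge(1-\varepsilon)\log_2n$.

**Observation 3.2.** *Every instance satisfies $\mathrm{minrk}_2(\mathcal P)\le2^{\ell(\mathcal P)}$.*

*Proof.* Let $E$ be an optimal code, and partition $[n]$ according to the value of $E(e_j)$, where $e_j$ is the $j$-th unit vector. If $i\ne j$ lie in the same class, every receiver requesting $x_j$ must know $x_i$, since otherwise it could not distinguish $e_i$ from $e_j$. Broadcasting the XOR of each class therefore satisfies all receivers. ∎

## 4 The model revisited

### 4.1 Fewer receivers

A short scalar code fails for many receivers, so a random sample of the receivers already excludes all such codes.

*Proof of Proposition 1.4.* Let $\gamma=1/(16\log n)$ and $L=1+50\log n$. For each $j\in[n]$, independently sample $n$ vectors $\xi\in GF(3)^k$, each uniform subject to $j\in A_\xi$, and include the receivers $(j,A_\xi\setminus\{j\})$. These are receivers of $\mathcal P(n,\gamma,1)$, so $\ell=O(\log^3n)$.

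Fix $W\subseteq GF(2)^n$ with $\dim W\le n/(2L)$. For $J\subseteq[n]$, let $W_J$ be the image of $W$ under the map that sets the coordinates outside $J$ to zero. Choose $J$ to maximize $|J|-L\dim W_J$. Comparison with $[n]$ shows that $|J|\ge n/2$.

If a subspace $Z\subseteq W_J$ has support $D$, then $\dim W_{J\setminus D}\le\dim W_J-\dim Z$. The maximality of $J$ then gives $\|Z\|=|D|\ge L\dim Z$. Thus $W_J$ is $L$-spread. Proposition 2.2, with $p=3$ and $\kappa>1/25$, shows that for uniform $\xi$,

$$\Pr\big[W_J[A_\xi]\ne0\big]\le\frac23\cdot\frac9{n^2}\cdot n .$$

Suppose that $j\in J$, and that a code with row space $W$ satisfies the receiver $(j,A_\xi\setminus\{j\})$. Then $W_J[A_\xi]\ne0$ by (3). Since $\Pr[j\in A_\xi]=2/3$, each sampled receiver with $j\in J$ is satisfied with probability at most $9/n$. All of them are satisfied with probability at most $(9/n)^{n^2/2}$.

There are at most $2^{n^2/2}$ choices of $W$. For $n>18$, some sample therefore excludes all of them, and for this sample $\mathrm{minrk}_2>n/(2L)\ge n/(101\log n)$. ∎

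### 4.2 Codes over groups

One might try to evade the lower bounds by splitting every message into parts and encoding the parts over different fields, or by using a module over a ring as the alphabet. Over a finite alphabet, all such codes are homomorphisms of abelian groups. They gain nothing over the best single field.

**Claim 4.1.** *Suppose that $\lambda_{GF(q)}(\mathcal P)\ge\lambda$ for every prime $q$. If $\Sigma$ and $\Lambda$ are finite abelian groups, and a homomorphism $E:\Sigma^n\to\Lambda$ is an index code for $\mathcal P$, then $|\Lambda|\ge|\Sigma|^{\lambda}$.*

*Proof.* Let $C=\ker E$. We show that $|C|\le|\Sigma|^{n-\lambda}$ by induction on $|\Sigma|$, the trivial group being clear. Let $q$ be a prime dividing $|\Sigma|$, and let $\Sigma_0$ and $\Sigma_1$ be the kernel and the image of multiplication by $q$ on $\Sigma$. Then

$$|\Sigma|=|\Sigma_0|\,|\Sigma_1|,\qquad |C|\le|C\cap\Sigma_0^n|\cdot|C\cap\Sigma_1^n| .$$

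The restriction of $E$ to $\Sigma_0^n$ is a linear index code over $GF(q)$, so $|C\cap\Sigma_0^n|\le|\Sigma_0|^{n-\lambda}$. Its restriction to $\Sigma_1^n$ is an index code over a smaller group, so $|C\cap\Sigma_1^n|\le|\Sigma_1|^{n-\lambda}$ by induction. ∎

The code of Proposition 2.1 escapes this bound because its alphabet $\{0,1\}$ is not a subgroup of $\mathbb Z_6$. A bit can be recovered from its residue modulo either prime, whereas a general element of $\mathbb Z_6$ cannot.

## 5 Concluding remarks and open problems

- Over all instances with $n$ messages and shared requests, the largest value of $\mathrm{minrk}_2/\ell$ is $\Omega(n/\log^4n)$ by Theorem 1.1, and $O(n/\log n)$ by Observation 3.2 and the bound $\mathrm{minrk}_2\le n$. The same holds with $\inf_{\mathbb F}\lambda_{\mathbb F}$ in place of $\mathrm{minrk}_2$. The exact order remains to be found.

- The question of [13] remains open for graphs. Claim 2.5 sums over a whole group of vectors $\xi$, and the sampling in Subsection 4.1 still leaves many receivers per message. We do not know how to reach a single receiver per message.

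- Can an instance have both $\ell=\mathrm{polylog}(n)$ and linear rate $\Omega(n)$ over every field? Theorem 1.2 misses this by the factor $\log^*n$ in the exponent.

- Theorem 1.2 has a consequence for sumsets. Let $C\subseteq GF(2)^n$ be a largest fiber of its non-linear code. If a linear subspace $V$ lies in $C+C$, then the quotient map by $V$ is a linear index code. Hence $C$ has density at least $\exp(-(\log n)^{O(\log^*n)})$, and yet every linear subspace of $C+C$ has dimension $o(n)$.

## References

[1] N. Alon, The Shannon capacity of a union, *Combinatorica* 18 (1998).

[2] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein, Broadcasting with side information, *Proc. FOCS* 2008.

[3] J. Balogh, B. Bollobás, R. Morris and O. Riordan, Linear algebra and bootstrap percolation, *J. Combin. Theory Ser. A* 119 (2012).

[4] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, Index coding with side information, *Proc. FOCS* 2006.

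[5] Y. Birk and T. Kol, Informed-source coding-on-demand (ISCOD) over broadcast channels, *Proc. INFOCOM* 1998.

[6] A. Blasiak, *A graph-theoretic approach to network coding*, Ph.D. thesis, Cornell University, 2013.

[7] A. Blasiak, R. Kleinberg and E. Lubetzky, Lexicographic products and the power of non-linear network coding, *Proc. FOCS* 2011; arXiv:1108.2489.

[8] R. Dougherty, C. Freiling and K. Zeger, Insufficiency of linear coding in network information flow, *IEEE Trans. Inform. Theory* 51 (2005).

[9] P. Frankl and R. M. Wilson, Intersection theorems with geometric consequences, *Combinatorica* 1 (1981).

[10] V. Grolmusz, Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs, *Combinatorica* 20 (2000).

[11] J.-P. Kahane, Une inégalité du type de Slepian et Gordon sur les processus gaussiens, *Israel J. Math.* 55 (1986).

[12] D. R. Karger, Random sampling and greedy sparsification for matroid optimization problems, *Math. Programming* 82 (1998).

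[13] E. Lubetzky and U. Stav, Non-linear index coding outperforming the linear optimum, *IEEE Trans. Inform. Theory* 55 (2009); arXiv:0806.1919.

[14] N. Nisan and A. Wigderson, Hardness vs randomness, *J. Comput. System Sci.* 49 (1994).

[15] H. D. Pfister, O. Sprumont and G. Zémor, Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels, arXiv:2611.14087.

[16] K. Shanmugam, M. Asteris and A. G. Dimakis, On approximating the sum-rate for multiple-unicasts, arXiv:1504.05294.

[17] D. Slepian, The one-sided barrier problem for Gaussian noise, *Bell System Tech. J.* 41 (1962).

[18] R. M. Tanner, A recursive approach to low complexity codes, *IEEE Trans. Inform. Theory* 27 (1981).
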